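# Exponential Convergence of Operator Networks without Uniform Ellipticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the map sending an analytic, periodic coefficient $a\ge\delta>0$ to the solution of $-\nabla\cdot(a\nabla u)=f$, and ask how an operator network emulating it must grow as $\delta\downarrow0$. The answer depends on the architecture. In dimension $d$, branch and trunk networks need $c\delta^{-d/2}$ trunk functions even at fixed accuracy, and this exponent is sharp. In contrast, one ReLU network that receives both the sampled coefficient and the query point reaches accuracy $\varepsilon$ in $W^{1,\infty}$ with size $\mathcal O(|\log(\varepsilon\delta)|^\kappa)$, where $\kappa$ depends only on $d$. No hypothesis is made on the set where $a$ is small. For reaction-diffusion problems in $L^2$, and for the homogenized coefficient, we obtain polylogarithmic size with no uniform lower bound on $a$ at all.

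The proofs rest on a regularity result: the solution is approximated exponentially well by polynomials on polylogarithmically many semialgebraic pieces, which can be computed from $a$.

**Key words.** Operator networks, exponential convergence, high contrast, degenerate elliptic PDEs, Lipschitz selection

**AMS subject classifications.** 35J70, 41A46, 65N15, 68T07

## 1. Introduction

Marcati and Schwab [19] proved that the coefficient-to-solution map of a periodic diffusion equation is emulated to accuracy $\varepsilon$ by operator networks (ONets) of size polynomial in $|\log\varepsilon|$. Their coefficients are uniformly analytic and uniformly bounded from below. We ask whether the second hypothesis is needed.

When $\min a=\delta$ is small, the solution can develop layers of width $\sqrt\delta$ along the set where $a$ nearly vanishes. This set is part of the input. It may be curved, have crossings and cusps, and change topology as $a$ varies. A network has to locate and resolve it from samples whose spacing is far larger than $\sqrt\delta$.

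### 1.1. Existing results

The expression rates of [19], their extension to polytopes [20], and the rates for diffusion problems in [11, 13] assume a fixed ellipticity constant.

The closest contrast-robust result is due to Cohen, Dahmen, Dolbeault, and Somacal [5]. They construct linear reduced spaces, with relative error independent of the contrast, for coefficients that are piecewise constant on a *fixed* partition. Bebendorf [3] obtains contrast-robust low-rank approximations for a given coefficient. Robust exponential network rates for boundary layers in one dimension are proved in [22]. These results do not treat layers whose geometry varies with the input.

Branch and trunk networks are known to be limited by linear approximation of the solution set [15]. Nonlinear decoders were shown to overcome this limitation for transport and hyperbolic problems in [16]; see also [24].

### 1.2. Contributions

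We prove that the ellipticity constant need only enter the network size through its logarithm (Theorem 5.2). We also prove that every linear decoder requires a power of $1/\delta$, and we identify that power (Theorem 5.3). Thus no refinement of the constructions in [11, 19, 20] can give the first result. We then remove the uniform lower bound altogether for reaction-diffusion equations and for the upscaling map discussed in [19, Section 7].

The main step is the analytic continuation of the solution along any holomorphic disc that avoids an iterated discriminant. We deform the torus into complex space along Lipschitz vector fields that change $\log a$ slowly. Such fields are the subject of Lipschitz stratification theory [21, 27]. We need their constants to be polynomial in the degree and in $|\log\delta|$, and know of no such bound there. We obtain it by constructing the fields on configurations of $4^d+1$ points and applying the finiteness principle of Fefferman and Shvartsman [8].

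Several other ingredients are borrowed. Complex deformation is familiar from resonance theory [12] and shape holomorphy [6]. Our charts follow the ideas of cylindrical decomposition [7] and of the complex cells of Binyamini and Novikov [4]. The network construction uses bit extraction [1], medians of shifted copies [18, 25], and the emulation of circuits (see, e.g., [14]).

The exponent $\kappa$ produced by the proof is very large, and we do not track it. For fixed $\delta$, the bounds of [19] are better.

### 1.3. Structure of this paper

Sections 2 and 3 introduce the problem and the networks. Section 4 proves the regularity and approximation results. The upper and lower bounds are in Section 5, and their generalizations are in Section 6. Section 7 concludes. Appendix A states the algorithmic facts (A1)–(A4) that we use.

### 1.4. Notation

Let $Q=(0,1)^d$ and $\Omega=(\mathbb R/\mathbb Z)^d$. We write $\mathbb D$ for the open unit disc and $T_r=\{z\in\mathbb C^d:|\operatorname{Im}z|<r\}$. Fourier coefficients are denoted by $\hat v(\nu)$, $\nu\in\mathbb Z^d$.

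The set $\mathrm{Hol}(\Omega;A)$ consists of the real periodic functions with $|\partial^\alpha v|\le A^{|\alpha|+1}|\alpha|!$ for all $\alpha$. By Taylor expansion, they are holomorphic and uniformly bounded on $T_{4\rho}$ for some $\rho=\rho(d,A)\in(0,1/4)$.

Constants $c,C>0$ depend only on $d$, $A$, and the source $f$, and may change from line to line. For $t\ge2$, $\operatorname{poly}(t)$ denotes a bound $Ct^\kappa$ with $\kappa$ depending only on $d$.

## 2. Problem formulation

Fix $d\in\mathbb N$, $A\ge1$, and $f\in\mathrm{Hol}(\Omega;A)$ with mean zero. For $\delta\in(0,1/2]$ let

$$\mathcal D_\delta=\{a\in\mathrm{Hol}(\Omega;A):a\ge\delta\},\qquad \mathcal D_0=\bigcup_{\delta>0}\mathcal D_\delta .$$

For $\mu\in[0,1]$ we consider

$$-\nabla\cdot(a\nabla u)+\mu u=F\quad\text{in }\Omega. \tag{2.1}$$

If $\mu=0$, we require $F$ and $u$ to have mean zero. The solution for $F=f$ is denoted by $u^a_\mu$. Our main object is the map $a\mapsto u^a:=u_0^a$ on $\mathcal D_\delta$.

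## 3. Neural operator networks

### 3.1. Feed forward neural networks

We use the conventions of [19]. A neural network (NN) $\Phi$ is a finite sequence of affine maps. Its realization $\mathrm R(\Phi)$ is their composition, with $\operatorname{ReLU}(t)=\max\{t,0\}$ applied componentwise between consecutive maps. Its size $\mathrm M(\Phi)$ is the number of nonzero weights and biases.

### 3.2. Operator networks

The encoder returns the vector $\mathbf a\in\mathbb R^{n_{\rm q}}$ of values of $a$ at $n_{\rm q}$ fixed points. We compare the two architectures

$$x\mapsto \mathrm R(\Phi^{\rm br})(\mathbf a)\cdot\mathrm R(\Phi^{\rm tr})(x),\qquad\qquad x\mapsto\mathrm R(\Phi)(\mathbf a,x).$$

The first is the branch and trunk network. Its outputs lie in a fixed linear space of dimension at most $\mathrm M(\Phi^{\rm tr})$. The second has a nonlinear decoder.

### 3.3. Operations on neural networks

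Identities, maxima, and minima are exactly realized by NNs. Hence so are Boolean gates on $\{0,1\}$ and medians. Composition and parallelization have polynomial overhead. The next statement converts a discrete algorithm into an NN that is accurate for all real inputs, including the derivative in $x$.

**Proposition 3.1.** *Let $h\in(0,1]$ and $e>0$. Consider a Boolean circuit with $G$ gates that maps $(\mathbf i,\mathbf j)\in\mathbb Z^{n_0}\times\mathbb Z^d$, with entries in $[-2^b,2^b)$, to $(\alpha,\beta)\in\mathbb R\times\mathbb R^d$ in fixed point format. There is an NN $\Phi$ of size $\operatorname{poly}(n_0+b+G)$ with the following property.*

*Let $y\in\mathbb R^{n_0}$ with $\max\{|y|_\infty,1/h\}\le2^b-2$, and let $u\in C^1(\overline Q)$. Suppose that*

$$|\alpha+\beta\cdot(x-h\mathbf j)-u(x)|\le eh,\qquad|\beta-\nabla u(x)|\le e$$

*whenever $x\in\overline Q$ and $|(\mathbf i,\mathbf j)-(y,x/h)|_\infty\le1$. Then*

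$$\|u-\mathrm R(\Phi)(y,\cdot)\|_{W^{1,\infty}(Q)}\le C(n_0+d)e .$$

*Proof.* Let $J=2(n_0+d)+1$. For $0\le l<J$, put

$$t^l=(y,x/h)+\tfrac lJ(1,\dots,1),\qquad\tau_l=\min_i\operatorname{dist}(t_i^l,\mathbb Z).$$

Each coordinate is at distance less than $1/(2J)$ from $\mathbb Z$ for at most one $l$. Hence $\tau_l\ge1/(2J)$ for a majority of the $l$. The distance to $\mathbb Z$ is computed exactly by applying $t\mapsto|t|$, then $t\mapsto|t-2^s|$ for $s=b-1,\dots,0$, and then $t\mapsto\min\{t,1-t\}$.

Start from $t=t_i^l+2^b$. For $s=b,\dots,0$, form $\min\{1,4J\operatorname{ReLU}(t-2^s)\}$ and subtract $2^s$ times this number from $t$. If $\tau_l\ge1/(4J)$, this yields the binary digits of $\lfloor t_i^l\rfloor+2^b$. For a bit $\omega$ and $|t|\le1$, we also have

$$\omega t=\operatorname{ReLU}(t+\omega-1)-\operatorname{ReLU}(-t+\omega-1).$$

We thus obtain NNs with outputs $g_l$ such that, whenever $\tau_l\ge1/(4J)$, $g_l=\alpha+\beta\cdot(x-h\mathbf j)$ for $(\mathbf i,\mathbf j)=\lfloor t^l\rfloor$. Their median $g$ is within $eh$ of $u$. Define

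$$\mathrm R(\Phi)=\max_l\Big(\min\{g_l,\,g+3eh\}-6eh\operatorname{ReLU}(2-4J\tau_l)\Big).$$

Terms with $\tau_l\ge1/(2J)$ are at least $u-eh$. Terms with $\tau_l\le1/(4J)$ are at most $u-2eh$, so they never attain the maximum. On the open set $\{\tau_l>1/(4J)\}$, the inner minimum equals $g_l\le u+eh$, and the $x$-gradient of the $l$th term is within $24Je$ of $\beta$. Almost everywhere, the gradient of the maximum is that of a term attaining it. ∎

## 4. Regularity and polynomial approximation

### 4.1. Regularity in a tube

For a small constant $c_0\le\rho$ and $v$ holomorphic on $T_{c_0\sqrt\delta}$, let

$$\|v\|_*=\sup_{|y|<c_0\sqrt\delta}\|v(\cdot+iy)\|_{L^2(\Omega)}.$$

Shifting contours and summing the Fourier series gives

$$|\hat v(\nu)|\le e^{-2\pi c_0\sqrt\delta|\nu|}\|v\|_*,\qquad\|v\|_{C^4}\le C\delta^{-d-2}\|v\|_*. \tag{4.1}$$

**Lemma 4.1.** *Let $a\in\mathcal D_\delta$ and let $F$ have mean zero. The solution of (2.1) satisfies $\|u\|_*\le C\delta^{-1}\|F\|_*$. In particular,*

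$$\|u^a_\mu\|_*\le C\delta^{-1},\qquad\|u^a_\mu-u^a\|_*\le C\mu\delta^{-2}. \tag{4.2}$$

*Proof.* Since $a$ is real on $\mathbb R^d$, we have $\operatorname{Re}a(x+z)\ge\delta-C|\operatorname{Im}z|^2\ge\delta/2$ for $z\in T_{c_0\sqrt\delta}$. By the Lax–Milgram lemma, the problem with data $a(\cdot+z)$ and $F(\cdot+z)$ has a mean-zero solution $u_z$. It is holomorphic in $z$, and $\|u_z\|_{H^1}\le C\delta^{-1}\|F\|_*$. The identity $\hat u_z(\nu)=e^{2\pi i\nu\cdot z}\hat u(\nu)$ holds for real $z$, hence for all $z$. This proves the first assertion. For the last bound, note that $u^a-u^a_\mu$ solves the problem without reaction term and with source $\mu u^a_\mu$. ∎

### 4.2. Polynomial models and discriminants

Let $\mathcal B=\{z\in T_{3\rho}:|\operatorname{Re}z|_\infty\le4\}$.

**Lemma 4.2.** *There is an integer $C_1$ such that the following holds for each integer $N\ge2$. There are a uniform grid of $n_{\rm q}\le CN^d$ points, a degree $D\le C_1N$, and a linear map $\mathbf T$ from $\mathbb R^{n_{\rm q}}$ to the real polynomials of degree at most $D$. If $a\in\mathrm{Hol}(\Omega;A)$, and $p$ has degree at most $D$ and coefficients within $2^{-C_1N}$ of those of $\mathbf T\mathbf a$, then the coefficients of $p$ are bounded by $2^{C_1N}$ and*

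$$|p-a|<2^{-N}\quad\text{on }\mathcal B.$$

*Proof.* Let $I_Ja$ be the trigonometric interpolant on $(2J+1)^d$ points. We have $|\hat a(\nu)|\le Ce^{-8\pi\rho|\nu|}$, and aliasing does not increase $|\nu|$. Hence $|a-I_Ja|\le C\sum_{|\nu|_\infty>J}e^{-2\pi\rho|\nu|}$ on $T_{3\rho}$.

Let $\mathbf T\mathbf a$ be the Taylor polynomial of $I_Ja$ at $0$ of degree $D$. Its coefficients are at most $Ce^{CJ}$, and its distance from $I_Ja$ on $\mathcal B$ is at most $C\sum_{l>D}(10\pi dJ)^l/l!$. The perturbation of the coefficients contributes at most $2^{-C_1N}(D+1)^d5^D$. Choose $J/N$, $D/J$, and $C_1$ large, in this order. ∎

We call such a $p$ an *$N$-model* of $a$ if its coefficients lie in $2^{-C_1N}\mathbb Z$. **For the rest of Section 4, $a\in\mathcal D_{2^{-N}}$ and $p$ is an $N$-model of $a$.** All bounds are uniform in $a$ and $p$. Note that $p>0$ on $[-4,4]^d$.

Let $k=4^d$ and $n=(k+1)d$. Write $y\in\mathbb C^n$ as $y=(z^0,\dots,z^k)$ with $z^i\in\mathbb C^d$, and define

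$$P_n(y)=y_n\prod_{i=0}^k2^{C_1N}p(z^i)\prod_{0\le i<l\le k}\ \prod_{j=1}^d\ \prod_{s=-1}^{1}(z^i_j-z^l_j-s).$$

Given $P_j\in\mathbb Z[y_1,\dots,y_j]$, let $\ell_j$ be its leading coefficient in $y_j$, and set

$$\widetilde P_j=P_j/\gcd(P_j,\partial_jP_j),\qquad R_j=\operatorname{Res}_{y_j}(\widetilde P_j,\partial_j\widetilde P_j),\qquad P_{j-1}=y_{j-1}\,\ell_j\,R_j,$$

where $y_0=1$. All these polynomials are nonzero, since $\widetilde P_j$ is squarefree. By (A1), they are computed in time $\operatorname{poly}(N)$, and they and their factors have degree and bit length $\operatorname{poly}(N)$.

Call a holomorphic map $\gamma:\mathbb D^s\to\mathbb C^j$ *$m$-clear* if $|\gamma|\le m$ and $|P_j\circ\gamma|\ge e^{-m}$ on $\mathbb D^s$. Let $g$ be a factor of $P_j$ composed with such a map. Bounding both the factor and its cofactor from above gives

$$e^{-M'}\le|g|\le e^{M'},\qquad M'=\operatorname{poly}(N+m). \tag{4.3}$$

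For any holomorphic $g$ on $\mathbb D^s$ satisfying (4.3) with $M'\ge1$, the Borel–Carathéodory inequality applied to $\log(g/g(0))$ yields

$$|g(w)-g(0)|\le16M'|w|_\infty|g(0)|\qquad\text{for }|w|_\infty\le1/(8M'). \tag{4.4}$$

**Lemma 4.3.** *Let $1\le j\le n$ and let $\gamma:\mathbb D^s\to\mathbb C^{j-1}$ be $m$-clear. The distinct roots $r_1,\dots,r_q$ of $P_j(\gamma(w),\cdot)$ are holomorphic in $w$ and never meet.*

*Let $|\xi|\le m$ and $\lambda:=\min_i|\xi-r_i(0)|\ge e^{-m}$. Let $r_*$ be the mean of two roots, possibly the same one, that attain this minimum. There is $M=\operatorname{poly}(N+m)$ such that*

$$|(r_*-r_i)(w)-(r_*-r_i)(0)|\le\tfrac14M|w|_\infty|\xi-r_i(0)|\qquad\text{for }|w|_\infty\le1/M, \tag{4.5}$$

*and such that the following map on $\mathbb D^{s+1}$ is $\operatorname{poly}(N+m)$-clear:*

$$\widehat\gamma(w,w')=\Big(\gamma(w/M),\ \xi+r_*(w/M)-r_*(0)+\tfrac14\lambda w'\Big). \tag{4.6}$$

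*Proof.* The leading coefficient $\tilde\ell$ of $\widetilde P_j$ divides $\ell_j$. Thus $\tilde\ell$, $\ell_j$, and $R_j$ satisfy (4.3) along $\gamma$. There, $P_j$ and $\widetilde P_j$ have the same roots, and

$$R_j=\pm\tilde\ell^{\,2q-1}\prod_{i<l}(r_i-r_l)^2.$$

The roots of $\widetilde P_j$ are therefore simple, hence holomorphic on the polydisc. Cauchy's root bound gives $|r_i|\le e^{\operatorname{poly}(N+m)}$. The formula for $R_j$ then shows that every difference $r_i-r_l$, $i\ne l$, satisfies (4.3) with a larger $M'$. If $r_l$ is a nearest root, then $|r_l(0)-r_i(0)|\le2|\xi-r_i(0)|$. So (4.4) implies (4.5) with $M=128M'$.

By (4.5), the distance from the last coordinate of $\widehat\gamma$ to $r_i(w/M)$ lies between $\frac12|\xi-r_i(0)|$ and $\frac32|\xi-r_i(0)|$. The lower bound and (4.3) for $\ell_j$ give $|P_j\circ\widehat\gamma|\ge e^{-\operatorname{poly}(N+m)}$. The upper bound controls $|\widehat\gamma|$, because $0$ is one of the roots. ∎

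### 4.3. Lipschitz vector fields

**Theorem 4.4** ([8, Theorem 1.1]). *Let $\mathcal F$ assign a nonempty compact convex subset of $\mathbb R^l$ to each point of a metric space. Suppose that on every subset of at most $2^l$ points there is a $K$-Lipschitz map $V$ with $V(z)\in\mathcal F(z)$. Then there is such a map on the whole space, with Lipschitz constant $C(l)K$.*

**Proposition 4.5.** *Let $\gamma:\mathbb D\to\mathbb C^d$ be $m$-clear, with $z^0=\gamma(0)$ at distance at most $\rho$ from $[0,2]^d$. There are $K=\operatorname{poly}(N+m)$ and a periodic vector field $V:\overline{T_\rho}\to\mathbb C^d$ such that*

$$V(z^0)=\gamma'(0),\qquad|V|\le K,\qquad\operatorname{Lip}V\le K,\qquad|V\cdot\nabla a|\le K(|a|+2^{-N}).$$

*Proof.* On the metric space $\overline{T_\rho}/\mathbb Z^d$, let $\mathcal F(z^0)=\{\gamma'(0)\}$, and for $z\ne z^0$ let

$$\mathcal F(z)=\{v\in\mathbb C^d:|v|\le K,\ |v\cdot\nabla a(z)|\le K(|a(z)|+2^{-N})\}.$$

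By Theorem 4.4 with $l=2d$, it suffices to construct a field with all the stated properties on any set consisting of $z^0$ and at most $k$ further points.

Let $\theta=\rho2^{-N}$. Join two of these points when their distance is less than $\theta$, and consider the resulting connected classes. Choose one representative $\zeta^i\in\mathbb C^d$ in each class, with $\zeta^0=z^0$ and $|\operatorname{Re}(\zeta^i-z^0)|_\infty\le1/2$. Repeat representatives if necessary to obtain $\zeta^0,\dots,\zeta^k$.

We apply Lemma 4.3, with $w'=0$, successively for $j=d+1,\dots,n$. At each step we choose $\xi$ within $\theta/d$ of the corresponding coordinate of $(\zeta^0,\dots,\zeta^k)$, and at distance at least $\theta/(2d\deg P_j)$ from all roots. This is possible because one of any $\deg P_j+1$ disjoint discs contains no root. We obtain a $\operatorname{poly}(N+m)$-clear disc $(\gamma^0,\dots,\gamma^k)$ in $\mathbb C^n$ with

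$$\gamma^0(t)=\gamma(t/M),\qquad|\gamma^i(0)-\zeta^i|\le\theta,\qquad M=\operatorname{poly}(N+m).$$

Put $v^i=M(\gamma^i)'(0)$, so that $v^0=\gamma'(0)$. Apply Cauchy's estimate to $\gamma^i$, and (4.4) to the factors of $P_n$. For some $K'=\operatorname{poly}(N+m)$ and all $s\in\{-1,0,1\}^d$, this gives

$$|v^i|\le K',\qquad|v^i\cdot\nabla p(\gamma^i(0))|\le K'|p(\gamma^i(0))|,\qquad|v^i-v^l|\le K'|\gamma^i(0)-\gamma^l(0)-s|.$$

Assign $v^i$ to each point $z$ of the $i$th class. Such a point is within $(k+1)\theta$ of $\gamma^i(0)$ modulo $\mathbb Z^d$. By Lemma 4.2 and Cauchy's estimate, $a(z)$ and $\nabla a(z)$ differ from $p(\gamma^i(0))$ and $\nabla p(\gamma^i(0))$ by at most $C2^{-N}$. Hence $|v^i\cdot\nabla a(z)|\le CK'(|a(z)|+2^{-N})$.

Points $z,z'$ in different classes are at distance at least $\theta$. Their vectors therefore differ by at most $(2k+3)K'\operatorname{dist}(z,z')$. ∎

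### 4.4. Analytic continuation

For $\psi\in W^{1,\infty}(\Omega;\mathbb C^d)$, let $\|\psi\|=\max\{\|\psi\|_\infty,\operatorname{Lip}\psi\}$ and $\Psi=\mathrm{id}+\psi$. Define the open set

$$\mathcal U(\eta)=\Big\{\psi:\|\psi\|<\eta,\ \Big\|\frac{a\circ\Psi}{a}-1\Big\|_\infty<\eta\Big\}.$$

Fix $\eta=\eta(d,\rho)<\rho/2$ so small that, on $\mathcal U(2\eta)$, the quantities

$$J_\psi=\det D\Psi,\qquad\mathbf G_\psi=\frac{a\circ\Psi}{a}\,J_\psi\,D\Psi^{-1}D\Psi^{-\top}$$

are within $1/2$ of $1$ and of the identity matrix, respectively.

A periodic real analytic function $v$ is *$B$-deformable* if some holomorphic map $U:\mathcal U(2\eta)\to L^2(\Omega)$, bounded by $B$, satisfies $U(\psi)=v\circ\Psi$ near $\psi=0$. Functions in $\mathrm{Hol}(\Omega;A)$ are $C$-deformable, and multiplication by one of them increases $B$ by at most a constant factor.

**Lemma 4.6.** *If $\mu\in[2^{-N},1]$ and $F$ is $B$-deformable, then the solution $u$ of (2.1) is $C2^NB$-deformable.*

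*Proof.* By elliptic regularity, $u$ is analytic. Let $U_F$ be the map associated with $F$, and let $U(\psi)\in H^1(\Omega)$ solve

$$\int_\Omega a\,\mathbf G_\psi\nabla U\cdot\nabla\bar\varphi+\mu J_\psi U\bar\varphi=\int_\Omega J_\psi U_F(\psi)\bar\varphi\qquad\forall\varphi\in H^1(\Omega).$$

The form is holomorphic in $\psi$ and coercive with constant $2^{-N-1}$. So $U$ is holomorphic and bounded by $C2^NB$. For small real $\psi$, a change of variables gives $U(\psi)=u\circ\Psi$. By holomorphy, the same holds for small complex $\psi$. ∎

From now on, *deformable* means $C4^N$-deformable for a fixed, sufficiently large $C$. Let $\mathcal U_0$ be the connected component of $0$ in $\mathcal U(\eta)$.

**Lemma 4.7.** *Let $v$ be deformable and $x_0\in\mathbb R^d$. There are $r=c2^{-N}$ and, for $\psi\in\mathcal U_0$, holomorphic functions $g_\psi$ on $\{|z-\Psi(x_0)|<r\}$ such that*

1. *$|g_\psi|\le C2^{(d+2)N}$;*
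2. *$g_0=v$ near $x_0$;*
3. *$g_\psi=g_{\psi'}$ on their common domain whenever $\|\psi-\psi'\|<r$.*

*In particular, $\|\nabla v\|_\infty\le C2^{(d+3)N}$.*

*Proof.* Since $a\ge2^{-N}$, we can choose $c$ so that the $4r$-neighborhood of $\mathcal U_0$ lies in $\mathcal U(2\eta)$. Let $\mathcal U_1$ be the $3r$-neighborhood, which is connected. On it define $U_\alpha(\psi)=\partial_\zeta^\alpha U(\psi+\zeta)|_{\zeta=0}$, where $\zeta\in\mathbb C^d$ is a constant. Cauchy's estimate gives $\|U_\alpha\|_{L^2}\le C4^Nr^{-|\alpha|}$ for $|\alpha|\le d$.

Near $\psi=0$ we have $U_\alpha(\psi)=(\partial^\alpha v)\circ\Psi$. Therefore the distributional identity

$$\nabla U_\alpha=D\Psi^\top(U_{\alpha+e_j})_{j=1}^d$$

holds near $0$, and by holomorphy on all of $\mathcal U_1$. Use it together with the Sobolev embedding $d$ times, lowering the reciprocal Lebesgue exponent by $1/(2d)$ each time. This shows that $U(\psi)$ is continuous and

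$$\|U(\psi)\|_\infty\le C\sum_{|\alpha|\le d}\|U_\alpha(\psi)\|_{L^2}\le C2^{(d+2)N}.$$

Thus $Y(\psi)=U(\psi)(x_0)$ is holomorphic on $\mathcal U_1$, being a bounded pointwise limit of averages over small balls. Near $0$ it equals $v(x_0+\psi(x_0))$. Hence, for each $\chi$ with $\chi(x_0)=0$, the derivative of $Y$ in direction $\chi$ vanishes near $0$, and so on $\mathcal U_1$. On any ball in $\mathcal U_1$, it follows that $Y(\psi)$ depends only on $\psi(x_0)$.

Set $g_\psi(z)=Y(\psi+z-\Psi(x_0))$. Items 1 and 2 are clear. In item 3, the two arguments of $Y$ lie in the ball of radius $2r$ about $\psi$ and agree at $x_0$. ∎

**Proposition 4.8.** *Let $v$ be deformable, and let $\gamma:\mathbb D^s\to\mathbb C^d$ be $m$-clear with $x_0=\gamma(0)\in[0,2]^d$. There is $\tau\in(0,1)$, with $1/\tau=\operatorname{poly}(N+m)$, such that the germ of $v\circ\gamma$ at $0$ extends holomorphically to $\tau\mathbb D^s$. The extension is bounded by $C2^{(d+2)N}$.*

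*Proof.* Let first $s=1$. For $|t|\le\rho/(2m)$, the Schwarz lemma gives $|\gamma(t)-x_0|\le\rho$. Apply Proposition 4.5 to $\gamma(t+\cdot/2)$ and double the field. We get fields $V_t$ with $V_t(\gamma(t))=\gamma'(t)$ and a common constant $K$. Put $\tau=\min\{\rho/(2m),\eta/(6K)\}$.

Fix $|t|<\tau$ and a large integer $I$. With $t_l=lt/I$ and $\psi_0=0$, define

$$\psi_{l+1}=\psi_l+\frac tI\,V_{t_l}\circ\Psi_l+\Big(\gamma(t_{l+1})-\gamma(t_l)-\frac tI\gamma'(t_l)\Big).$$

Then $\Psi_l(x_0)=\gamma(t_l)$. As long as $\psi_l\in\mathcal U(\eta)$, the bounds on $V_{t_l}$ and $a\ge2^{-N}$ imply

$$\|\psi_{l+1}-\psi_l\|\le\frac{2K\tau}{I}+\mathcal O(I^{-2}),\qquad\Big\|\frac{a\circ\Psi_{l+1}-a\circ\Psi_l}{a}\Big\|_\infty\le\frac{3K\tau}{I}+\mathcal O(I^{-2}).$$

The implied constants may depend on $N$ and $m$, but not on $l$ or $I$. For large $I$, induction shows that $\psi_0,\dots,\psi_I$ lie in $\mathcal U(2\eta/3)$, and the segments joining them lie in $\mathcal U(\eta)$. So all $\psi_l$ belong to $\mathcal U_0$.

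The functions $g_{\psi_l}\circ\gamma$ are defined on discs about $t_l$ with a radius independent of $I$. By Lemma 4.7, for large $I$ they continue $v\circ\gamma$ along $[0,t]$, with the stated bound. A germ that continues along every radius of a disc is holomorphic in that disc.

For general $s$, apply this to $t\mapsto\gamma(tw)$ with $|w|_\infty=1$. The homogeneous Taylor term of degree $l$ of $v\circ\gamma$ is then bounded by $C2^{(d+2)N}(|w|_\infty/\tau)^l$ for all $w$. The series converges locally uniformly on $\tau\mathbb D^s$, and its sum obeys the bound on each line. ∎

### 4.5. Piecewise polynomial approximation

For $x\in[0,2]^d$ and $j\le d$, let $\sigma_j(x)$ be the distance from $x_j$ to the complex zero set of $P_j(x_1,\dots,x_{j-1},\cdot)$. Since $0$ is a root, $\sigma_j\le2$. An *$(m,K)$-cell* is a nonempty connected set $\mathcal C\subset[0,2]^d$ with

$$\inf_{\mathcal C}\sigma_j\ge2^{-m},\qquad\sup_{\mathcal C}\sigma_j\le(1+1/K)\inf_{\mathcal C}\sigma_j,\qquad j=1,\dots,d.$$

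**Lemma 4.9.** *Let $m\ge2$ and $\epsilon\in(0,1)$. There are $M_0=\operatorname{poly}(N+m)$, independent of $\epsilon$, and an integer $K=\operatorname{poly}(N+m+1/\epsilon)$ with the following property. For each $(m,K)$-cell $\mathcal C$ there is an $M_0$-clear map $\phi:\mathbb D^d\to\mathbb C^d$ such that $\phi(0)\in\mathcal C\subset\phi(\epsilon\mathbb D^d)$ and*

$$\phi_j(w)=h_j(w_1,\dots,w_{j-1})+\lambda_jw_j,\qquad\lambda_j\ge e^{-M_0}. \tag{4.7}$$

*Proof.* Fix $x^*\in\mathcal C$. We prove the statement for the projection of $\mathcal C$ to the first $j$ coordinates, with the chart centered at the projection of $x^*$, by induction from the trivial case $j=0$.

Let $\gamma$ be the chart for $j-1$, with a parameter $\epsilon'$ to be chosen. By (4.7) it is biholomorphic onto its image. So $(x_1,\dots,x_{j-1})=\gamma(w)$ defines a continuous function $w=w(x)\in\epsilon'\mathbb D^{j-1}$ on $\mathcal C$.

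Take $\xi=x_j^*$ in Lemma 4.3, so that $\lambda=\sigma_j(x^*)$, and let $r_1$ be a nearest root. For $x\in\mathcal C$, the conjugate of $r_1(w(x))$ is a root $r_l(w(x))$. The index $l$ is constant, since the roots never meet and $\mathcal C$ is connected. As $\xi$ is real, $r_l$ is also a nearest root. Put $r_*=(r_1+r_l)/2$ and take (4.6) as the new chart. Its clearness constant, and the number $M$ in (4.5), do not depend on $\epsilon'$.

On $\mathcal C$, write $x_j=\xi+r_*(w)-r_*(0)+\lambda t(x)$. The function $t$ is real and continuous, and $t(x^*)=0$. Choose

$$b=\Big(\frac{\epsilon}{20\deg P_j}\Big)^2,\qquad\epsilon'=\frac b{2M},\qquad K\ge\frac4b,$$

with $K$ also large enough for the induction hypothesis. Where $|t|\le1/2$, (4.5) gives

$$\big|(x_j-r_i(w))-(\xi+\lambda t-r_i(0))\big|\le\tfrac b4\,|\xi+\lambda t-r_i(0)|.$$

Since $|\sigma_j(x)/\lambda-1|\le1/K$, the root nearest to $x_j$ satisfies

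$$1-b\le|\xi+\lambda t-r_i(0)|/\lambda\le1+b.$$

A line meets an annulus with radii $1\pm b$ in a set of length at most $4\sqrt b$. Hence the interval $t(\mathcal C)\cap[-\frac12,\frac12]$, which contains $0$, has length at most $4\sqrt b\deg P_j=\epsilon/5$. As $t(\mathcal C)$ is an interval, $|t|\le\epsilon/5$ on $\mathcal C$. The coordinates of $x$ in the new chart are $(Mw,4t)\in\epsilon\mathbb D^j$. ∎

**Theorem 4.10.** *From $N$ and $p$ one can compute, in time $\operatorname{poly}(N)$, a partition of $[0,1)^d$ into $\operatorname{poly}(N)$ semialgebraic sets with the following property. On each set, every deformable real function $v$ is within $2^{-N}$ of a real polynomial of degree $\operatorname{poly}(N)$, with coefficients bounded by $e^{\operatorname{poly}(N)}$.*

*Proof.* Let $D=\max_{j\le d}\deg P_j$. By Lemma 4.7, we can fix $\theta=2^{-m}$ with $m=\operatorname{poly}(N)$ such that $2\theta D\le1$ and $2\theta D\sqrt d\,\|\nabla v\|_\infty\le2^{-N-1}$ for all deformable $v$. Take $M_0$ from Lemma 4.9, then $\tau$ from Proposition 4.8 for $M_0$-clear maps, and finally $K$ for $\epsilon=\tau/4$.

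**Approximation on a cell.** Let $\mathcal C$ be an $(m,K)$-cell, and replace its chart by $\phi(\tau\,\cdot)$. Then $\mathcal C\subset\phi(\frac14\mathbb D^d)$. For some $M=\operatorname{poly}(N)$ we have $\lambda_j\ge e^{-M}$, while the $h_j$ and the continuation $g$ of $v\circ\phi$ are bounded by $e^M$ on $\mathbb D^d$.

The real analytic functions $g\circ\phi^{-1}$ and $v$ agree near $\phi(0)$. They therefore agree on the component of $\phi(\mathbb D^d)\cap\mathbb R^d$ that contains $\mathcal C$.

Let $\mathcal T$ denote Taylor truncation at degree $q$. On $\frac12\mathbb D^d$, the functions $g$ and $h_j$ are $Ce^M$-Lipschitz and within $e^M2^{-q}$ of their truncations. Define polynomials recursively by

$$W_j(x)=\lambda_j^{-1}\big(x_j-(\mathcal Th_j)(W_1(x),\dots,W_{j-1}(x))\big).$$

Take $q=C'(M+N)$ with $C'$ large. By induction on $j$, we have $|W_j-(\phi^{-1})_j|\le e^{CM}2^{-q}<1/4$ on $\mathcal C$. Hence the real part of $(\mathcal Tg)\circ W$ is within $2^{-N-1}$ of $v$ on $\mathcal C$. Its degree is at most $q^d$. Its coefficients are at most $e^{\operatorname{poly}(N)}$, because the $\ell^1$ norm of coefficients is submultiplicative.

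**Construction of the partition.** Put $\theta_l=\theta(1+1/K)^l$. Only $\operatorname{poly}(N)$ of these numbers are at most $2$. The condition $\sigma_j(x)<\theta_l$ is expressed with two existential real quantifiers. By (A2), we can compute in time $\operatorname{poly}(N)$ the connected components $\mathcal C$ of all the sets

$$\{x\in[0,2]^d:\theta_{l_j}\le\sigma_j(x)<\theta_{l_j+1},\ j=1,\dots,d\},\qquad l_j\ge0.$$

They are $(m,K)$-cells and cover the set where all $\sigma_j\ge\theta$.

Given $x\in[0,1)^d$, we can successively choose $s_j\in\{0,2\theta,\dots,2\theta D\}$ such that $\sigma_j(x+s)\ge\theta$. Indeed, the preceding choice makes $P_{j-1}$ nonzero, so that $P_j$ has at most $D$ roots. The $\operatorname{poly}(N)$ translates $\mathcal C-s$ therefore cover $[0,1)^d$. On $\mathcal C-s$ use the translated polynomial, which adds at most $2^{-N-1}$ to the error. Finally, intersect the translates with $[0,1)^d$ and make them disjoint. ∎

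## 5. NN approximation

### 5.1. Computation of the coefficients

The polynomials of Theorem 4.10 can be found by convex feasibility, without computing charts or vector fields.

**Proposition 5.1.** *There are an integer $C_2\ge d+4$ and an algorithm with the following property. Let $L\ge2$, $N=C_2L$, $a\in\mathcal D_{2^{-L}}$, and $\mu\in\{2^{-L},1\}$. Let $\tau\in[4^{-L},C4^{-L}]$ be a power of two. Suppose that the solution $u$ of (2.1) is deformable and that $\|u\|_{C^4}\le C2^{(d+4)L}$.*

*The algorithm receives an $N$-model $p$ of $a$ and a piecewise polynomial $\widetilde F$ with $|\widetilde F-F|\le\tau$, given on a semialgebraic partition of $[0,1)^d$ by rational data of length $\operatorname{poly}(L)$. In time $\operatorname{poly}(L)$, it returns a piecewise polynomial $\tilde u$ in the same format with $|\tilde u-u|\le5\tau/\mu$.*

*Proof.* Let $h=2^{-\lfloor N/4\rfloor}$. For a bounded periodic function $v$ and $x\in[0,1)^d$, set

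$$\mathcal L_hv(x)=\mu v(x)+h^{-2}\sum_{j=1}^d\sum_\pm p(x\pm\tfrac h2e_j)\big(v(x)-v(x\pm he_j)\big).$$

The weights are positive and each orbit $x+h\mathbb Z^d$ in $\Omega$ is finite. Evaluating at an extremum on each orbit gives

$$\mu\sup|v|\le\sup|\mathcal L_hv|. \tag{5.1}$$

No continuity of $v$ is needed here. If $\sup|v-u|\le2^{1-N}$, Taylor expansion of $a$ and $u$ gives, for large $C_2$,

$$|\mathcal L_hv-F|\le C(h^2+2^{-N}h^{-2})2^{(d+4)L}\le\tau. \tag{5.2}$$

Compute the partition of Theorem 4.10. Let $v_{\mathbf c}$ be the periodic piecewise polynomial on it, of the degree given there, with coefficient vector $\mathbf c$. By that theorem, there is a ball $\mathcal K$ of radius $e^{-\operatorname{poly}(L)}$, within distance $e^{\operatorname{poly}(L)}$ of the origin, on which $\sup|v_{\mathbf c}-u|\le2^{1-N}$. By (5.2), $|\mathcal L_hv_{\mathbf c}-\widetilde F|\le2\tau$ for $\mathbf c\in\mathcal K$.

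Accept a rational vector $\mathbf c$ if $|\mathcal L_hv_{\mathbf c}-\widetilde F|\le3\tau$ on $[0,1)^d$. This is a formula in $d$ variables, of polynomial length, so (A2) decides it in polynomial time.

If it fails, (A2) provides a violating point $x$ and the pieces containing $x$ and $x\pm he_j$. For one sign, the affine function $\mathbf c'\mapsto\pm(\mathcal L_hv_{\mathbf c'}-\widetilde F)(x)$ exceeds $3\tau$ at $\mathbf c$ and is at most $2\tau$ on $\mathcal K$. Rounding its coefficients to polynomially many bits gives a rational separating hyperplane.

By (A3), we find an accepted vector in time $\operatorname{poly}(L)$. Let $\tilde u$ be the corresponding function. Using (5.2) with $v=u$, we get $|\mathcal L_h(\tilde u-u)|\le5\tau$, and (5.1) completes the proof. ∎

### 5.2. Operator network expression rates

**Theorem 5.2.** *There are $\kappa=\kappa(d)$ and $C>0$ such that, for all $\varepsilon,\delta\in(0,1/2]$, there exist*

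- *(a) a uniform grid of $n_{\rm q}$ points in $\overline Q$,*
- *(b) an NN $\Phi$ with $\mathrm R(\Phi):\mathbb R^{n_{\rm q}}\times\mathbb R^d\to\mathbb R$,*

*for which*

- *(i) $n_{\rm q}\le C|\log(\varepsilon\delta)|^d$,*
- *(ii) $\displaystyle\sup_{a\in\mathcal D_\delta}\|u^a-\mathrm R(\Phi)(\mathbf a,\cdot)\|_{W^{1,\infty}(Q)}\le\varepsilon$,*
- *(iii) $\mathrm M(\Phi)\le C|\log(\varepsilon\delta)|^\kappa$.*

*The same holds with $u_1^a$ in place of $u^a$.*

*Proof.* Let $L=2C_3\lceil|\log_2(\varepsilon\delta)|\rceil$, with an integer $C_3$ to be chosen. Put $N=C_2L$, $\mu=2^{-L}$, and $h=2^{-L/2}$. The grid of Lemma 4.2 satisfies (i).

**Construction.** The first layer computes the coefficient vector $y$ of $2^{C_1N}\mathbf T\mathbf a$. It has $n_0\le CL^d$ entries, of modulus at most $2^{CL}$. Every integer vector $\mathbf i$ with $|\mathbf i-y|_\infty\le1$ encodes an $N$-model of $a$.

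By Lemma 4.6, (4.1), and (4.2), Proposition 5.1 applies to $u^a_\mu$. We take $\tau=4^{-L}$ and a fixed $N$-model of $f$ as $\widetilde F$. For each such $\mathbf i$, the output satisfies

$$|\tilde u-u^a|\le5\cdot2^{-L}+C\mu\delta^{-d-4}\le C\delta^{-d-4}h^2 .$$

Given also $\mathbf j\in\mathbb Z^d$, evaluate the periodic extension of $\tilde u$ at $h\mathbf j$ and at its $d$ forward neighbors, to absolute precision $2^{-L}$. Let $\alpha$ be the first value and $\beta$ the vector of difference quotients. By (A4), a circuit with $\operatorname{poly}(L)$ gates computes $(\mathbf i,\mathbf j)\mapsto(\alpha,\beta)$. Let $\Phi$ be the NN of Proposition 3.1 composed with the first layer. This gives (iii).

**Error estimate.** Since $\|u^a\|_{C^2}\le C\delta^{-d-3}$, the hypotheses of Proposition 3.1 hold with $e=C\delta^{-d-4}h$. The error is thus at most $CL^d\delta^{-d-4}2^{-L/2}$, which is at most $\varepsilon$ for large $C_3$.

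For $u_1^a$, take $\mu=1$ in the same argument. ∎

### 5.3. Trunk networks

Let $n_{\rm b}(\varepsilon,\delta)$ be the least dimension of a subspace of $H^1(Q)$ that approximates every $u^a$, $a\in\mathcal D_\delta$, within $\varepsilon$. It is a lower bound for the size of the trunk network, whatever the encoder, the branch network, and the activation function.

**Theorem 5.3.** *Let $f\ne0$. There is $\delta_0>0$ such that, for $\delta\le\delta_0$ and $\varepsilon\le1/2$,*

$$c\,\delta^{-d/2}\le n_{\rm b}(\varepsilon,\delta)\le C\delta^{-d/2}|\log(\varepsilon\delta)|^d .$$

*The lower bound holds for all $\varepsilon\le c\delta^{-3/4}$.*

*Proof.* For the upper bound, use (4.1) and (4.2) and retain the Fourier modes with $|\nu|\le C\delta^{-1/2}|\log(\varepsilon\delta)|$. For the lower bound we translate a curved, nearly insulating wall.

**The coefficients.** Let $g(x)=c_1\big(\sum_j\cos2\pi x_j-d+c_2\big)$. For small $c_2>0$, the set $\{g>0\}$ is a small neighborhood of $0$ in $\Omega$. For $s$ near $0$, the level sets $\{g=s\}$ are regular and, if $d\ge2$, have nonvanishing Gaussian curvature. We take $c_2$ so small that, in addition,

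$$I(y)=\int_{\{g(\cdot-y)>0\}}f$$

is not identically zero. For small $c_1>0$, all the coefficients $a_y=\delta+g(\cdot-y)^2$ belong to $\mathcal D_\delta$.

Put $h=\sqrt\delta$ and $u_y=u^{a_y}$, and write $f=-\nabla\cdot\mathbf F$ with $\mathbf F$ smooth. Testing the equation with $u_y$ and using the Cauchy–Schwarz inequality gives $\int a_y|\nabla u_y|^2\le\int|\mathbf F|^2/a_y\le C/h$. Hence

$$\|\nabla u_y\|_{L^2}\le Ch^{-3/2}. \tag{5.3}$$

**A test field.** Let $\omega$ be the $d$th derivative of a function in $C_c^\infty(-1,1)$, chosen so that $\int\omega(s)(1+s^2)^{-1}ds=1$. Put $H(s)=\int_{-\infty}^s\omega(t)(1+t^2)^{-1}dt$ and

$$\chi=a_0\nabla\big(H(g/h)\big)=h\,\omega(g/h)\nabla g,\qquad\chi_y=\chi(\cdot-y).$$

The weak formulation and the width of the support of $\chi$ give

$$(\nabla u_y,\chi_y)_{L^2}=I(y)+\mathcal O(h),\qquad\|\chi\|_{L^2}\le Ch^{3/2}. \tag{5.4}$$

By the coarea formula,

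$$\hat\chi(\nu)=h\int\omega(s/h)\,\Sigma(s,\nu)\,ds,\qquad\Sigma(s,\nu)=\int_{\{g=s\}}e^{-2\pi i\nu\cdot x}\frac{\nabla g}{|\nabla g|}\,dS.$$

The Fourier transform of a smooth density on a compact hypersurface with nonvanishing Gaussian curvature is $\mathcal O((1+|\nu|)^{-(d-1)/2})$, uniformly in smooth compact families [26, Chapter VIII]. For $d=1$ this bound is trivial. Parametrizing the level sets and differentiating, we obtain $|\partial_s^l\Sigma|\le C(1+|\nu|)^{l-(d-1)/2}$ for $l\le d$. After $l$ integrations by parts,

$$|\hat\chi(\nu)|\le Ch^{2+l}(1+|\nu|)^{l-(d-1)/2}.$$

Take $l=d$ if $1+|\nu|\le1/h$, and $l=0$ otherwise. This yields $|\hat\chi(\nu)|^2\le Ch^{d+3}$ for all $\nu$.

**Dimension count.** Suppose that a space $W$ of dimension $n_{\rm b}$ achieves error $\varepsilon$. Let $\Pi$ be the $L^2$ projection onto $\nabla W$, and let $(\varphi_i)$ be an orthonormal basis of $\nabla W$. By Parseval's identity,

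$$\int_\Omega\|\Pi\chi_y\|_{L^2}^2\,dy=\sum_i\sum_\nu\big|\hat\chi(\nu)\cdot\overline{\hat\varphi_i(\nu)}\big|^2\le Cn_{\rm b}h^{d+3}.$$

Moreover, $|(\nabla u_y,\chi_y)|\le\|\nabla u_y\|\,\|\Pi\chi_y\|+\varepsilon\|\chi\|$. Integrating in $y$ and using (5.3) and (5.4), we find

$$\|I\|_{L^1}-Ch\le C(n_{\rm b}h^d)^{1/2}+C\varepsilon h^{3/2}.$$

For small $h$ and $\varepsilon\le ch^{-3/2}$, it follows that $n_{\rm b}\ge ch^{-d}$. ∎

*Remark 5.4.* By (5.3), the lower bound also holds for a small fixed *relative* error in $H^1$. It is therefore not an effect of the growth of the solutions.

## 6. Generalizations

For two related maps, the bounds are uniform over all of $\mathcal D_0$. In both cases the first layer replaces $a$ by $a+\delta$. This changes $A$ to at most $A+1$, which affects only the constants.

### 6.1. Reaction-diffusion equations

**Theorem 6.1.** *For each $\varepsilon\in(0,1/2]$ there are a grid with $n_{\rm q}\le C|\log\varepsilon|^d$ points and an NN $\Phi$ with $\mathrm M(\Phi)\le C|\log\varepsilon|^\kappa$ such that*

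$$\sup_{a\in\mathcal D_0}\|u_1^a-\mathrm R(\Phi)(\mathbf a,\cdot)\|_{L^2(Q)}\le\varepsilon.$$

*Proof.* Let $v$ solve $\partial_tv=\nabla\cdot(a\nabla v)$ with $v(0)=f$, so that $u_1^a=\int_0^\infty e^{-t}v(t)\,dt$. Define $v_\delta$ in the same way with $a+\delta$. Integration by parts gives, in $L^2$ norms,

$$\frac d{dt}\|\nabla v\|^2=-2\int a|D^2v|^2+\int\Delta a\,|\nabla v|^2\le C\|\nabla v\|^2,\qquad\frac d{dt}\|v_\delta-v\|^2\le\frac\delta2\|\nabla v\|^2.$$

Both flows contract $L^2$, so $\|v_\delta(t)-v(t)\|\le C\min\{1,\sqrt\delta\,e^{Ct}\}$. Hence $\|u_1^{a+\delta}-u_1^a\|\le C\delta^c$. Apply Theorem 5.2 to $a+\delta$, with accuracy $\varepsilon/2$ and with $\delta$ a large fixed power of $\varepsilon$. ∎

### 6.2. Homogenized coefficients

The homogenized matrix $a^{\rm hom}$ is the symmetric matrix defined by

$$e\cdot a^{\rm hom}e=E(a):=\min_{w\in H^1(\Omega)}\int_\Omega a|e+\nabla w|^2,\qquad e\in\mathbb R^d.$$

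**Theorem 6.2.** *There is $\kappa'=\kappa'(d)$ such that, for each $\varepsilon\in(0,1/2]$, there are a grid with $n_{\rm q}\le C|\log\varepsilon|^{2d}$ points and an NN $\Phi$ with $\mathrm M(\Phi)\le C|\log\varepsilon|^{\kappa'}$ and*

$$\sup_{a\in\mathcal D_0}|a^{\rm hom}-\mathrm R(\Phi)(\mathbf a)|\le\varepsilon.$$

*Proof.* By polarization, it suffices to approximate $E(a)$ within $C\varepsilon$ for $e=e_i$ and $e=e_i+e_j$. Let $w$ be the mean-zero minimizer. It satisfies $\int a|\nabla w|^2\le C$.

**Reduction to $\mathcal D_\delta$.** We claim that $0\le E(a+\delta)-E(a)\le C\varepsilon$ for $\delta=\exp(-C|\log\varepsilon|^2)$. The lower bound is clear. So is the upper bound if $\max a\le\varepsilon$. Assume therefore that $\max a>\varepsilon$.

Divide $Q$ into cubes of side comparable to $\varepsilon$, on each of which $a$ oscillates by at most $\varepsilon$. Call a cube good if $a\ge\varepsilon$ on it. On the other cubes, $a\le2\varepsilon$. Let $Z\subset\mathbb R$ be the union of the intervals of radius $1$ about the means of $w$ over the good cubes. By the Poincaré and Chebyshev inequalities, the part of the good cubes where $w\notin Z$ has measure at most $C\varepsilon$.

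The function $w_1(x)=|Z\cap(-\infty,w(x))|$ has gradient $\mathbf 1_Z(w)\nabla w$. Hence

$$0\le w_1\le C\varepsilon^{-d},\qquad\int a|e+\nabla w_1|^2\le E(a)+C\varepsilon.$$

We next use Cartan's estimate [17, Lecture 11] in the following form. Let $g$ be holomorphic and bounded by $C$ on a fixed connected complex neighborhood of $[0,\sqrt d]$, with $|g(0)|\ge\varepsilon$. For each $s\in(0,1/2]$, one has $|g|\ge s^{C|\log\varepsilon|}$ on $[0,\sqrt d]$ outside a set of measure $s$. Apply this on the rays from a maximum point of $a$. We obtain $\sigma=\exp(-C|\log\varepsilon|^2)\le\varepsilon^2$ with $|\{a<2\sigma\}|\le\varepsilon^{2d+2}$.

Let $\zeta=\min\{1,\operatorname{ReLU}(a/\sigma-1)\}$ and $w_2=\zeta w_1$. Then

$$e+\nabla w_2=\zeta(e+\nabla w_1)+(1-\zeta)e+w_1\nabla\zeta .$$

Since $a\ge0$ has bounded second derivatives, $|\nabla a|^2\le Ca$, and so $a|\nabla\zeta|^2\le C\mathbf 1_{\{a<2\sigma\}}$. The last two terms thus have norm at most $C\varepsilon$ in $L^2(a\,dx)$. Also $\nabla w_2=0$ where $a<\sigma$. For $\delta\le\sigma\varepsilon$, we conclude that

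$$E(a+\delta)\le(1+\varepsilon)\int a|e+\nabla w_2|^2+C\delta\le E(a)+C\varepsilon.$$

**Computation on $\mathcal D_\delta$.** Now let $a\in\mathcal D_\delta$ and $b=e\cdot\nabla a$. Enlarge $A$ so that $b\in\mathrm{Hol}(\Omega;A)$. We have $-\nabla\cdot(a\nabla w)=b$ and $E(a)=\int(a-bw)$. We compute this integral by solving a second equation.

Let $\mu=2^{-L}\le\delta$. Let $u$ and $v$ solve (2.1) with sources $b$ and $\mu(a-bu)$, respectively. Both are deformable by Lemma 4.6, and $\int v=\int(a-bu)$. Lemma 4.1 gives

$$\|u\|_*\le C\delta^{-1},\qquad\|u-w\|_*+\Big\|v-\int v\Big\|_*\le C\mu\delta^{-2}.$$

By (4.1), $\|v-E(a)\|_{C^4}\le C2^{-L}\delta^{-d-4}$.

Apply Proposition 5.1 with $\widetilde F=e\cdot\nabla p$ to get $\tilde u$. Apply it again with $\widetilde F=\mu(p-\tilde u\,e\cdot\nabla p)$ to get $\tilde v$. In both cases the error in the source is at most $C4^{-L}$. Hence $|\tilde v(0)-E(a)|\le C2^{-L}\delta^{-d-4}$.

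Finally, use (A4) and Proposition 3.1 for the constant function $E(a)$, with $h=1$ and $\beta=0$, and fix $x=0$. A suitable $L\le C|\log\varepsilon|^2$ gives the asserted error and size. ∎

## 7. Conclusions

For scalar analytic diffusion coefficients, uniform ellipticity is essential to the efficiency of the branch and trunk architecture, whose trunk needs $c\delta^{-d/2}$ functions. With a nonlinear decoder, the same map is emulated with size polynomial in $|\log\delta|$ and $|\log\varepsilon|$, in every dimension and for every geometry of the near-zero set. For reaction-diffusion problems in $L^2$ and for homogenized coefficients, the dependence on $\delta$ disappears.

These are existence results and make no claim about training. We have not determined the optimal $\kappa$. We also leave open matrix coefficients that degenerate in some directions only, since the coercivity argument in Lemma 4.6 fails for them.

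## Appendix A. Algorithmic facts

Polynomials are encoded by the list of all their coefficients, in binary. Semialgebraic sets are given by quantifier-free formulas with rational coefficients.

**(A1)** For a fixed number of variables, products, exact quotients, greatest common divisors, and resultants of integer polynomials are computable in polynomial time. The bit length of a factor is polynomially bounded in the degree and bit length of the polynomial [2, 9].

**(A2)** For first-order formulas over the reals with a fixed number of variables, the following take polynomial time: eliminating quantifiers, describing the connected components of the defined set, and deciding whether it is empty. If it is nonempty, an algebraic point in it can be found and approximated to $b$ bits, in time polynomial also in $b$ [2, 7].

**(A3)** Let a convex body $\mathcal K$ contain a ball of radius $r\le1$ and lie in the ball of radius $R\ge2$ about the origin. Suppose that a polynomial-time procedure, given any rational vector, either accepts it or returns a rational hyperplane separating it from $\mathcal K$. Then the ellipsoid method reaches an accepted vector in time polynomial in the dimension, in $\log(R/r)$, and in the length of the data of the procedure [10, Chapter 3].

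**(A4)** An algorithm running in time at most $t$, on inputs of a fixed length at most $t$, is simulated by a Boolean circuit of size polynomial in $t$ [23].

## References

1. P. L. Bartlett, V. Maiorov, R. Meir, *Almost linear VC-dimension bounds for piecewise polynomial networks*, Neural Comput. 10 (1998).
2. S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
3. M. Bebendorf, *Low-rank approximation of elliptic boundary value problems with high-contrast coefficients*, arXiv:1410.3717.
4. G. Binyamini, D. Novikov, *Complex cellular structures*, Ann. of Math. 190 (2019).
5. A. Cohen, W. Dahmen, M. Dolbeault, A. Somacal, *Reduced order modeling for elliptic problems with high contrast diffusion coefficients*, arXiv:2304.10971.
6. A. Cohen, Ch. Schwab, J. Zech, *Shape holomorphy of the stationary Navier–Stokes equations*, SIAM J. Math. Anal. 50 (2018).
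7. G. E. Collins, *Quantifier elimination for real closed fields by cylindrical algebraic decomposition*, Lecture Notes in Comput. Sci. 33, Springer, 1975.
8. C. Fefferman, P. Shvartsman, *Sharp finiteness principles for Lipschitz selections*, Geom. Funct. Anal. 28 (2018); arXiv:1801.00325.
9. J. von zur Gathen, J. Gerhard, *Modern Computer Algebra*, 3rd ed., Cambridge University Press, 2013.
10. M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
11. L. Herrmann, Ch. Schwab, J. Zech, *Neural and spectral operator surrogates: unified construction and expression rate bounds*, arXiv:2207.04950.
12. W. Hunziker, *Distortion analyticity and molecular resonance curves*, Ann. Inst. H. Poincaré Phys. Théor. 45 (1986).
13. N. Kovachki, S. Lanthaler, S. Mishra, *On universal approximation and error bounds for Fourier neural operators*, J. Mach. Learn. Res. 22 (2021).
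14. A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins, H. Sáez de Ocáriz Borde, *Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation*, arXiv:2606.26705.
15. S. Lanthaler, S. Mishra, G. E. Karniadakis, *Error estimates for DeepONets: a deep learning framework in infinite dimensions*, Trans. Math. Appl. 6 (2022).
16. S. Lanthaler, R. Molinaro, P. Hadorn, S. Mishra, *Nonlinear reconstruction for operator learning of PDEs with discontinuities*, ICLR, 2023.
17. B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, 1996.
18. J. Lu, Z. Shen, H. Yang, S. Zhang, *Deep network approximation for smooth functions*, SIAM J. Math. Anal. 53 (2021).
19. C. Marcati, Ch. Schwab, *Exponential convergence of deep operator networks for elliptic partial differential equations*, SIAM J. Numer. Anal. 61 (2023); arXiv:2112.08125.
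20. C. Marcati, Ch. Schwab, *Expression rates of neural operators for linear elliptic PDEs in polytopes*, arXiv:2409.17552.
21. T. Mostowski, *Lipschitz equisingularity*, Dissertationes Math. 243 (1985).
22. J. A. A. Opschoor, Ch. Schwab, C. Xenophontos, *Neural networks for singular perturbations*, arXiv:2401.06656.
23. N. Pippenger, M. J. Fischer, *Relations among complexity measures*, J. ACM 26 (1979).
24. J. Seidman, G. Kissas, P. Perdikaris, G. J. Pappas, *NOMAD: Nonlinear manifold decoders for operator learning*, NeurIPS, 2022.
25. J. W. Siegel, *Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces*, J. Mach. Learn. Res. 24 (2023).
26. E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.
27. G. Valette, *Regular vectors and bi-Lipschitz trivial stratifications in o-minimal structures*, arXiv:2110.05759.
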